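\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lam}{\lambda}

\title{A short proof of Poisson statistics at the edge of the Gaussian
$\beta$-ensemble at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Pakzad's Poisson limits at the edge of the Gaussian
$\beta$-ensemble with $n$ particles. Conditioning on all particles but one, we
show that for $n\beta\le 1/4$ the Laplace functional of the ensemble is within
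$8n\beta$ of that of an i.i.d.\ sample from a tilted Gaussian law. The
inhomogeneous and homogeneous limits follow, in Pakzad's windows, when
$n\beta\log\log n\to0$ (instead of $n\beta\log n\to0$), and for all
$n\beta\to0$ after a change of centering. The last clause of the original
theorem, which concerns $\beta=0$, is false as stated. We give a counterexample
and prove the clause with a corrected centering.
\end{abstract}

{\footnotesize\noindent\textit{Key words.} Gaussian $\beta$-ensemble, Poisson
statistics, extreme values.\\
2010 \textit{Mathematics Subject Classification.} 60B20, 60F05, 60G70.}

\section{Introduction}

The \textit{Gaussian $\beta$-ensemble} is the probability measure on $\R^n$
given by
\[
P_{n,\beta}(\dd\lam_1,\ldots,\dd\lam_n):=\frac1{Z_{n,\beta}}
\exp\Big(-\frac12\sum_{i=1}^n\lam_i^2\Big)
\prod_{i<j}|\lam_i-\lam_j|^\beta\prod_{i=1}^n\dd\lam_i ,
\]
where $\beta\ge0$ is the inverse temperature. Dumitriu and Edelman \cite{DE}
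realized it as the spectrum of a tridiagonal random matrix. For fixed $\beta>0$,
its largest particles are described by the stochastic Airy operator \cite{RRV}.
For $\beta=0$ the particles are independent, and their extremes converge to a
Poisson process \cite{Resnick}.

One can pass between these two behaviours by sending $\beta$ to $0$. When this
limit is taken after $n\to\infty$, Allez and Dumaz \cite{AD} obtained the Gumbel
law and Dumaz and Labb\'e \cite{DL} the full Poisson limit. When $n\beta$ has a
finite limit, Poisson statistics in the bulk are due to Benaych-Georges and
P\'ech\'e \cite{BGP}; Nakano and Trinh \cite{NT} treated general potentials.

The edge was studied by Pakzad \cite{Pakzad} for $n\beta\log n\to0$, both at the
Gumbel scale and in narrower windows slightly further inside the spectrum. His
proof controls correlation functions of all orders, using Selberg's integral,
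ratios of partition functions and tail estimates. Lambert
\cite[Theorem 1.8]{Lambert} later obtained the limit at the Gumbel scale
whenever $n\beta\to\gamma\in[0,\infty)$. His method also goes through
correlation functions, together with a bound on the density of states and a law
of large numbers drawn from a large deviation principle.

Our goal is to prove Pakzad's theorem with none of this machinery. The law of
one particle given all the others is explicit, and the inequality
$1-u\le e^{-u}\le1$ shows that it is close to a fixed law. We can therefore
integrate the particles out one at a time. The only outside result we need about
point processes is the Laplace functional criterion for convergence.

We write $u_n\ll v_n$ when $u_n/v_n\to0$, and $\epsilon_x$ for the Dirac mass at
$x$. Given a positive sequence $(\delta_n)$, put
$L_n:=\log\log n+2\log\delta_n+\log(4\pi)$. The scaling sequences of
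\cite{Pakzad} are
\[
a_n:=\delta_n\sqrt{2\log n},\qquad
b_n:=\sqrt{2\log n}-\frac{L_n}{2\sqrt{2\log n}} .
\]
We also use a second centering, well defined for large $n$ in all the cases
below:
\[
b_n^*:=\sqrt{2\log n-L_n+n\beta\log\log n}.
\]

\begin{Th}\label{main}
Let $\beta=\beta_n\ge0$, let $(\lam_1,\ldots,\lam_n)$ have law $P_{n,\beta}$,
and set
\[
\xi_n:=\sum_{i=1}^n\epsilon_{a_n(\lam_i-b_n)},\qquad
\xi_n^*:=\sum_{i=1}^n\epsilon_{a_n(\lam_i-b_n^*)} .
\]
\begin{itemize}
\item[(a)] If $\beta\ll\frac1{n\log\log n}$ and
$\delta_n\to\delta\in(0,\infty)$, then $\xi_n$ converges in distribution to the
Poisson process on $\R$ with intensity $e^{-x/\delta}\dd x$.
\item[(b)] If $\beta\ll\frac1{n\log\log n}$, $\delta_n\to\infty$ and
$\log\delta_n\ll\sqrt{\log n}$, then $\xi_n$ converges in distribution to the
Poisson process on $\R$ with intensity $1$.
\item[(c)] For $\xi_n^*$ in place of $\xi_n$, both statements hold under the
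weaker condition $\beta\ll\frac1n$, and in (b) the growth condition on
$(\delta_n)$ can be relaxed to $\log\delta_n\ll\log n$.
\end{itemize}
\end{Th}

Parts (a) and (b) contain the first two statements of
\cite[Theorem 1.1]{Pakzad}, which assume $\beta\ll1/(n\log n)$. The third
statement of that theorem asserts that, for $\beta=0$, the conclusion of (b)
holds for $\xi_n$ itself as soon as $\log\delta_n\ll\log n$. This is false, as
the next result shows with $\delta_n=e^{2\sqrt{\log n}}$.

\begin{Prop}\label{counter}
Let $\beta=0$, $\delta_n\to\infty$ and $\log\delta_n\ll\log n$. If
$\log\delta_n/\sqrt{\log n}\to\sigma\in[0,\infty]$, then $\xi_n$ converges in
distribution to the Poisson process with intensity $e^{-\sigma^2/4}$, which is
the empty process when $\sigma=\infty$.
\end{Prop}

For $\beta=0$, the centering $b_n$ is the first-order Taylor expansion of the
square root $b_n^*$, and this expansion is too coarse when $\sigma>0$. Part (c)
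is the corrected statement. It covers the whole range of $(\delta_n)$ claimed in
\cite{Pakzad}, and it does not require $\beta=0$.

The same argument gives the law of the maximum, as in
\cite[Corollary 1.4]{Pakzad}.

\begin{cor}\label{gumbel}
If $0\le\beta\ll\frac1{n\log\log n}$ and $\delta_n=1$, then for every $x\in\R$,
\[
P_{n,\beta}\big(a_n(\lam_{\max}-b_n)\le x\big)\longrightarrow\exp(-e^{-x}).
\]
\end{cor}

\begin{rmk}\label{sharp}
If $n\beta\log\log n\to\kappa\in(0,\infty)$, the limiting intensities in (a) and
(b) are multiplied by $e^{\kappa/2}$; see Section~\ref{sec:conv}. So the
extension to all $\beta\ll1/n$ expected in \cite[Remark 1.7]{Pakzad} needs a
change of centering. For $\delta_n\to\delta<\infty$, this fact and the
corresponding cases of Theorem~\ref{main} also follow from
\cite[Theorem 1.8]{Lambert}. Lambert's theorem reaches $n\beta\to\gamma>0$,
which our argument does not.
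\end{rmk}

\begin{rmk}
Several ingredients come from earlier work. Moving part of the interaction into
the potential, so that the kernel becomes nonnegative, is done in
\cite[(1.8)--(1.9)]{Lambert}. We use the chordal distance for this, as Hardy
does in \cite[Section 2.1]{Hardy}. The upper bound in \eqref{sandwich} below is
a conditional analogue of the bounds on the first marginal in
\cite[Proposition 2.1]{Lambert} and \cite[Proposition 3.6]{NT}. Poisson
approximation through conditional probabilities goes back to Freedman
\cite{Freedman} and Serfling \cite{Serfling}; see Schuhmacher and Stucki
\cite{SS} for Gibbs processes. The simplification comes from
Lemma~\ref{oneparticle}, which lets this principle replace the analysis of
correlation functions.
\end{rmk}

Section~\ref{sec:model} compares the ensemble with independent particles at
fixed $n$. Section~\ref{sec:limit} computes the intensity of the independent
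particles near the edge and deduces all the statements above.

\section{The Gaussian $\beta$-ensemble for $n\beta\le1/4$}\label{sec:model}

\subsection{Background and preliminaries}

In this section $n\ge2$ and $\beta\ge0$ are fixed, and we assume only that
\[
\tau:=(n-1)\beta\le\tfrac14 .
\]
Let $\varphi$ be the standard Gaussian density. We define a probability measure
$\nu(\dd x)=w(x)\dd x$ and a symmetric kernel $K$ by
\[
w(x):=\frac1z(1+x^2)^{\tau/2}\varphi(x),\qquad
K(x,y):=\log\frac{\sqrt{(1+x^2)(1+y^2)}}{|x-y|},
\]
with $K(x,x):=0$. By Jensen's inequality, the normalizing constant satisfies
$1\le z\le2^{\tau/2}$. Since each index belongs to $n-1$ pairs,
\begin{equation}\label{gibbs}
P_{n,\beta}(\dd\lam_1,\ldots,\dd\lam_n)\ \propto\
\exp\Big(-\beta\sum_{i<j}K(\lam_i,\lam_j)\Big)\prod_{i=1}^n\nu(\dd\lam_i).
\end{equation}

\begin{lem}\label{kernel}
We have $K\ge0$, and $\int K(x,y)\,\nu(\dd x)\le2$ for every $y\in\R$.
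\end{lem}

\begin{proof}
For distinct $x=\tan s$ and $y=\tan t$, we have $K(x,y)=-\log|\sin(s-t)|\ge0$.
The same substitution gives
\[
\int_\R K(x,y)\frac{\dd x}{1+x^2}=-\int_0^\pi\log\sin s\,\dd s=\pi\log2 .
\]
Moreover $(1+x^2)w(x)\le(1+x^2)^{3/2}\varphi(x)\le\frac45$, the middle
expression being largest at $x^2=2$. Finally, $\frac45\pi\log2<2$.
\end{proof}

\subsection{Estimate: one particle given the others}

By \eqref{gibbs}, the conditional law of $\lam_k$ given $(\lam_j)_{j\ne k}$ has
the following density with respect to $\nu$:
\[
q_k(x):=\frac{e^{-U_k(x)}}{\int e^{-U_k}\,\dd\nu},\qquad\text{where}\quad
U_k(x):=\beta\sum_{j\ne k}K(x,\lam_j).
\]

\begin{lem}\label{oneparticle}
For every $1\le k\le n$ and every $x\in\R$, we have $\E|q_k(x)-1|\le8\tau$.
\end{lem}

\begin{proof}
By Lemma~\ref{kernel}, $U_k\ge0$ and $\int U_k\,\dd\nu\le2\tau$, whatever the
positions of the other particles. From $1-U_k\le e^{-U_k}\le1$ we get
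$1-2\tau\le\int e^{-U_k}\dd\nu\le1$, and then
\begin{equation}\label{sandwich}
1-U_k(x)\ \le\ q_k(x)\ \le\ \frac1{1-2\tau}\ \le\ 1+4\tau .
\end{equation}
The upper bound holds for every index, so each $\lam_j$ has density
$\E q_j\le2$ with respect to $\nu$. Using Lemma~\ref{kernel} again,
\[
\E U_k(x)\le(n-1)\beta\cdot2\int K(x,y)\,\nu(\dd y)\le4\tau .
\]
By \eqref{sandwich}, $|q_k(x)-1|\le4\tau+U_k(x)$, and the claim follows.
\end{proof}

\subsection{Laplace functionals and Poisson convergence}

Our main tool is the following comparison with $n$ independent particles of law
$\nu$.

\begin{Prop}\label{tool}
For every measurable $g:\R\to[0,1]$,
\[
\Big|\,\E\prod_{i=1}^n\big(1-g(\lam_i)\big)
-\Big(1-\int g\,\dd\nu\Big)^n\,\Big|\le8\tau .
\]
\end{Prop}

\begin{proof}
Put $p:=\int g\,\dd\nu$ and $\Pi_k:=\prod_{i\le k}(1-g(\lam_i))$, with
$\Pi_0=1$. The variable $\Pi_{k-1}$ takes values in $[0,1]$ and is a function of
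$(\lam_j)_{j\ne k}$. Conditioning on these particles and applying
Lemma~\ref{oneparticle},
\[
\big|\E\Pi_k-(1-p)\E\Pi_{k-1}\big|
=\Big|\E\Big[\Pi_{k-1}\int g\,(q_k-1)\,\dd\nu\Big]\Big|\le8\tau p .
\]
The errors $e_k:=|\E\Pi_k-(1-p)^k|$ thus satisfy $e_0=0$ and
$e_k\le(1-p)e_{k-1}+8\tau p$. By induction, $e_k\le8\tau$ for all $k\le n$.
\end{proof}

We combine this with the standard criterion
\cite[Propositions 3.6 and 3.19]{Resnick}. Point processes $\zeta_n$ on $\R$
converge in distribution, for the vague topology, to the Poisson process with
locally integrable intensity $\rho$ if and only if
\begin{equation}\label{laplace}
\E\exp\Big(-\int f\,\dd\zeta_n\Big)\longrightarrow
\exp\Big(-\int_\R(1-e^{-f(x)})\rho(x)\,\dd x\Big)
\end{equation}
for every continuous, compactly supported $f:\R\to[0,\infty)$.

\section{Poisson limit for $n\beta\ll1$}\label{sec:limit}

Throughout this section we assume
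\begin{equation}\label{hyp}
n\beta\ll1,\qquad\delta_n\to\delta\in(0,\infty],\qquad\log\delta_n\ll\log n,
\end{equation}
with the convention $x/\infty=0$. These assumptions hold in every statement of
the introduction. They imply that $\tau\to0$, so Section~\ref{sec:model} applies
for large $n$. They also imply that $L_n\ll\log n$, so both $b_n$ and $b_n^*$
are equivalent to $\sqrt{2\log n}$.

\subsection{Formulation of the intensity}

Let $c_n\sim\sqrt{2\log n}$ be any centering. After the map
$y\mapsto a_n(y-c_n)$, a sample of $n$ independent particles of law $\nu$ has
intensity
\[
\rho_n(x):=\frac n{a_n}\,w\Big(c_n+\frac x{a_n}\Big).
\]

\begin{lem}\label{intensity}
Under \eqref{hyp}, uniformly for $x$ in compact sets,
\[
\log\rho_n(x)=\frac{(b_n^*)^2-c_n^2}2-\frac x\delta+o(1).
\]
\end{lem}

\begin{proof}
Put $y:=c_n+x/a_n$. Since $L_n=\log(2\pi a_n^2)$,
\[
\log\rho_n(x)=\log n-\frac{L_n}2+\frac\tau2\log(1+y^2)-\frac{y^2}2-\log z .
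\]
We have $z\to1$. As $a_n\to\infty$ and $c_n/a_n\to1/\delta$, we have
$y^2/2=c_n^2/2+x/\delta+o(1)$. Lastly $\log(1+y^2)=\log\log n+O(1)$, so
$\tau\log(1+y^2)=n\beta\log\log n+o(1)$. It remains to insert the definition of
$b_n^*$.
\end{proof}

\subsection{Convergence of the extreme point process}\label{sec:conv}

\begin{Prop}\label{conv}
Assume \eqref{hyp}, $c_n\sim\sqrt{2\log n}$ and
$\frac12\big((b_n^*)^2-c_n^2\big)\to\theta\in[-\infty,\infty)$. Then
$\zeta_n:=\sum_{i=1}^n\epsilon_{a_n(\lam_i-c_n)}$ converges in distribution to
the Poisson process with intensity $e^{\theta-x/\delta}\dd x$.
\end{Prop}

\begin{proof}
Take $f$ as in \eqref{laplace}, and set $g_n(y):=1-e^{-f(a_n(y-c_n))}$ and
$p_n:=\int g_n\,\dd\nu$. By Lemma~\ref{intensity},
\[
np_n=\int(1-e^{-f(x)})\rho_n(x)\,\dd x\longrightarrow
m:=\int(1-e^{-f(x)})e^{\theta-x/\delta}\,\dd x .
\]
Proposition~\ref{tool} then gives
\[
\E e^{-\int f\dd\zeta_n}=\E\prod_{i=1}^n\big(1-g_n(\lam_i)\big)
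=(1-p_n)^n+O(\tau)\longrightarrow e^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (c) is Proposition~\ref{conv} with $c_n=b_n^*$ and $\theta=0$. For (a) and
(b), take $c_n=b_n$. Expanding $b_n^2$ gives the exact identity
\begin{equation}\label{gap}
\frac{(b_n^*)^2-b_n^2}2=\frac{n\beta\log\log n}2-\frac{L_n^2}{16\log n}.
\end{equation}
In both cases $n\beta\log\log n\to0$ and $L_n\ll\sqrt{\log n}$, so again
$\theta=0$.
\end{proof}

If instead $n\beta\log\log n\to\kappa\in(0,\infty)$, then \eqref{gap} gives
$\theta=\kappa/2$, as stated in Remark~\ref{sharp}.

\begin{proof}[Proof of Corollary~\ref{gumbel}]
Take $c_n=b_n$. By Lemma~\ref{intensity} and \eqref{gap},
$\rho_n(t)\to e^{-t}$ locally uniformly. For $y\ge0$ we have
$(\log w)'(y)\le-(1-\tau)y$. Since $b_n/a_n\to1$, it follows that
$\rho_n(t)\le\rho_n(0)e^{-t/2}$ for all $t\ge0$ once $n$ is large. By dominated
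convergence,
\[
n\,\nu\big((b_n+x/a_n,\infty)\big)=\int_x^\infty\rho_n(t)\,\dd t
\longrightarrow e^{-x}.
\]
Now apply Proposition~\ref{tool} to the indicator function of
$(b_n+x/a_n,\infty)$.
\end{proof}

\subsection{The Gaussian case $\beta=0$}

\begin{proof}[Proof of Proposition~\ref{counter}]
Here $\delta=\infty$ and $L_n/\sqrt{\log n}\to2\sigma$. By \eqref{gap},
Proposition~\ref{conv} applies with $c_n=b_n$ and $\theta=-\sigma^2/4$.
\end{proof}

\begin{rmk}
The failure of the third statement of \cite[Theorem 1.1]{Pakzad} can also be
checked directly. For $\beta=0$ and $b_n\ge0$,
\[
\E\,\xi_n([0,1])\le\frac{n\varphi(b_n)}{a_n}
=\exp\Big(-\frac{L_n^2}{16\log n}\Big),
\]
which tends to $0$ for $\delta_n=\exp\big((\log n)^{3/4}\big)$. This exponential
factor is missing from the last display of \cite[Section 3.4]{Pakzad}.
\end{rmk}

\end{document}
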